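\documentclass[a4paper,12pt,leqno]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\gram}{\mathrm{Gram}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\CPSD}{\mathcal{CS}_+}
\newcommand{\CPSDR}{\textnormal{cpsd-rank}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Orthogonality, doubling, and completely positive semidefinite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix is completely positive semidefinite (cpsd) if it is the Gram matrix of a family of positive semidefinite matrices, and its cpsd-rank is the least possible size of these matrices. It is known that the cpsd-rank of a $2n\times 2n$ matrix can reach $2^{\Omega(\sqrt n)}$. Earlier proofs go through Clifford algebras or through dimension bounds for quantum correlations. In this note we obtain the result from a single observation: five extra rows and columns suffice to double the cpsd-rank of any nonzero cpsd matrix. The proof uses six fixed $2\times2$ matrices and a dimension count, and it yields matrices of size $5k+1$ with cpsd-rank exactly $2^k$. Separately, we give a short proof of the Clifford relations that Prakash and Varvitsiotis established for factorizations of extreme correlation matrices.
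\end{abstract}

\section{Introduction}

A {\em cpsd factorization} of size $d\ge1$ of an $n\times n$ matrix $X$ is a family of $d\times d$ Hermitian positive semidefinite (psd) matrices $A_1,\ldots,A_n$ with
\[
X_{ij}=\tr(A_iA_j),\quad\text{for all } i,j\in[n].
\]
The matrices that have such a factorization are called {\em completely positive semidefinite} and form the cone $\CPSD^n$. We write $\CPSDR(X)$ for the least size of a cpsd factorization of $X$. The cone arises in conic descriptions of quantum graph parameters \cite{LP} and of quantum correlations \cite{SV}, where the cpsd-rank measures the dimension of the underlying quantum system~\cite{PSVW}.

Requiring the factors to be diagonal gives the cp-rank, which by Carath\'eodory's theorem is at most quadratic in $n$ whenever it is finite. Prakash, Sikora, Varvitsiotis and Wei \cite{PSVW} and, independently, Gribling, de Laat and Laurent \cite{GLL} found that the cpsd-rank obeys no polynomial bound. We state the result in the form proved by Prakash and Varvitsiotis \cite[Theorem 1.1]{PV}.

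\begin{theorem}[\cite{PSVW,GLL,PV}]\label{thm:main}
Let $n\ge1$ and let $r_{\max}(n)$ be the largest integer $r$ with $\binom{r+1}{2}\le n$. Then some $X\in\CPSD^{2n}$ satisfies
\[
\CPSDR(X)\ge 2^{\lfloor r_{\max}(n)/2\rfloor}.
\]
\end{theorem}

The proofs in \cite{PSVW,GLL} rest on Tsirelson's analysis of extremal quantum correlations \cite{Ts}. The proof in \cite{PV} dispenses with the quantum language. It uses the Li--Tam description of extreme correlation matrices \cite{LT}, extreme points of large rank, a uniqueness theorem for psd completions, and the representations of Clifford algebras. The purpose of this note is to prove Theorem~\ref{thm:main} with none of these tools.

\paragraph{Main technical result.}
We build the matrix by induction, one factor of two at a time.

\begin{theorem}\label{thm:doubling}
For every nonzero $X\in\CPSD^n$ there is a matrix $X'\in\CPSD^{n+5}$, containing $X$ as a principal submatrix, such that
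\[
\CPSDR(X')=2\cdot\CPSDR(X).
\]
\end{theorem}

The idea is as follows. Any factorization of $X'$ contains a factorization of $X$, supported on some subspace $W$. The five new rows force two of the new factors to be injective on $W$ and to have orthogonal ranges. The ambient space therefore contains two orthogonal copies of $W$. The proof is in Section~\ref{sec:doubling}.

In Section~\ref{sec:exp} we iterate this step to reach cpsd-rank $2^k$ at size $5k+1$, which gives Theorem~\ref{thm:main}. For comparison, the Clifford construction of \cite{GLL} reaches the same cpsd-rank at size $4k^2+2k+2$.

This argument bypasses the main technical result of \cite{PV}, a structure theorem for factorizations of extreme correlation matrices. As that theorem is of interest in itself, we also give it a short proof in Section~\ref{sec:PV}, with a necessary correction in odd rank.

\paragraph{Related work on quantum correlations.}
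There is a second known route to Theorem~\ref{thm:main}. The set of finite-dimensional quantum correlations is not closed \cite{Slof,DPP,MR}, and as a consequence the cpsd-rank is unbounded on $\CPSD^n$ for each $n\ge10$; see \cite{AKN}. The proofs in \cite{DPP,MR} use the results of Kruglyak, Rabanovich and Samoilenko \cite{KRS} on projections that sum to a multiple of the identity.

The shortest version of this route that we know uses four projections. It follows from the work of Man\v{c}inska, Prakash and Schafhauser \cite{MPS}, and Gao, Ji and Liu \cite{GJL} have recently given an elementary treatment. One constructs, for each $m$, four $m\times m$ projections with sum $(2-2/m)I$. One then shows that every realization of the associated correlation again yields projections with this sum, and takes traces to obtain a divisibility condition on the dimension. Translated by means of \cite{SV,PSVW}, this gives $8\times8$ matrices of arbitrarily large cpsd-rank.

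That conclusion is stronger than exponential growth, so what we gain is simplicity rather than a better bound. Our construction is checked on $2\times2$ integer matrices. Our lower bound applies to the factors as they are given: we do not normalize them, turn them into projections or observables, or appeal to the integrality of a trace.

\paragraph{Other related work and open questions.}
The three facts in Section~\ref{sec:prelim} are standard. Linear relations and orthogonality among psd factors were used in \cite{FW} to show that certain matrices are not cpsd, and \eqref{eq:support} is \cite[Lemma 2.1]{GLL}. Forcing a factor of two in dimension by a configuration of subspaces, and then iterating, is an idea from quantum logic; see Dunn, Hagge, Moss and Wang \cite{DHMW} and Herrmann and Ziegler \cite{HZ}. We are not aware of an earlier use of it for the cpsd-rank.

We do not know whether fewer than five new rows suffice in Theorem~\ref{thm:doubling}, or whether the cpsd-rank is bounded on $\CPSD^n$ for $n=5,6,7$.

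\subsection{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. Complex matrices carry the inner product $\la M,N\ra=\tr(MN^*)$ and the associated norm, and $\gram(M_1,\ldots,M_n)$ is the matrix with entries $\la M_i,M_j\ra$.

\medskip
\noindent{\bf Linear relations.}
If $G=\gram(M_1,\ldots,M_n)$ and $\lambda\in\R^n$, then
\begin{equation}\label{eq:linear}
\Big\|\sum_i\lambda_iM_i\Big\|^2=\lambda^{\sf T}G\lambda.
\end{equation}
Hence families with the same Gram matrix satisfy the same real linear relations.

\medskip
\noindent{\bf Orthogonality.}
For psd matrices $P,Q$ we have $\la P,Q\ra=\|P^{1/2}Q^{1/2}\|^2$, so
\begin{equation}\label{eq:orth}
\la P,Q\ra=0\iff PQ=0.
\end{equation}

\noindent{\bf Supports.}
If $B_1,\ldots,B_n$ is a cpsd factorization of $X\ne0$, then
\begin{equation}\label{eq:support}
\CPSDR(X)\le\rank(B_1+\cdots+B_n).
\end{equation}
Indeed, by positivity each $B_i$ vanishes on the kernel of the sum. Being Hermitian, the $B_i$ can therefore be restricted to the range of the sum without changing their Gram matrix.

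\section{Doubling the cpsd-rank}\label{sec:doubling}

\subsection{Six matrices of size two}

The matrices
\[
p=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
q=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
r_\pm=\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},\quad
s_\pm=\begin{pmatrix}1&\pm2\\\pm2&4\end{pmatrix}
\]
are psd and satisfy
\begin{equation}\label{eq:small}
qp=0,\qquad r_+r_-=0,\qquad 2r_\pm+2q=p+s_\pm.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:doubling}}

\begin{proof}
Let $A_1,\ldots,A_n$ be a cpsd factorization of $X$ of size $d=\CPSDR(X)$. Put $A=\sum_iA_i$ and
\[
X'=\gram(A_1\otimes p,\ldots,A_n\otimes p,\ A\otimes q,\ A\otimes r_+,\ A\otimes r_-,\ A\otimes s_+,\ A\otimes s_-).
\]
The leading $n\times n$ block of $X'$ is $X$, and $\CPSDR(X')\le2d$.

Conversely, let $B_1,\ldots,B_n,Q,R_+,R_-,S_+,S_-$ be any cpsd factorization of $X'$, say of size $m$, and put $P=\sum_iB_i$. The matrices $P,Q,R_\pm,S_\pm$ have the same Gram matrix as $A\otimes p$, $A\otimes q$, $A\otimes r_\pm$, $A\otimes s_\pm$. By \eqref{eq:linear} and \eqref{eq:orth}, they inherit the relations \eqref{eq:small}:
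\[
QP=0,\qquad R_+R_-=0,\qquad 2R_\pm+2Q=P+S_\pm.
\]
Let $W$ be the range of $P$. Since $B_1,\ldots,B_n$ factorize $X$, \eqref{eq:support} gives $\dim W\ge d$. A nonzero $x\in W$ has $Qx=0$ and $x^*Px>0$, so
\[
2x^*R_\pm x=x^*Px+x^*S_\pm x>0.
\]
Thus $R_+$ and $R_-$ are both injective on $W$. Their ranges are orthogonal because $R_+R_-=0$, and hence $m\ge2\dim W\ge2d$.
\end{proof}

\section{Cpsd matrices with exponential cpsd-rank}\label{sec:exp}

\begin{theorem}\label{thm:exp}
For all integers $k\ge0$ and $N\ge5k+1$, some matrix in $\CPSD^N$ has cpsd-rank exactly $2^k$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:doubling} $k$ times, starting from the $1\times1$ matrix $(1)$. Then append zero rows and columns, which does not change the cpsd-rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=\lfloor r_{\max}(n)/2\rfloor$ and $N=2n$ in Theorem~\ref{thm:exp}. The condition $2n\ge5k+1$ is clear for $k=0$, and for $k\ge1$ we have $2n\ge2k(2k+1)\ge6k\ge5k+1$.
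\end{proof}

\section{Relation to the work of Prakash and Varvitsiotis}\label{sec:PV}

The proof of Theorem~\ref{thm:main} is complete. We now turn to the structure theorem from which it was derived in \cite{PV}. Let $\calE_k$ be the convex set of $k\times k$ {\em correlation matrices}, that is, real psd matrices with unit diagonal. Let $\calC_n$ be the complex {\em Clifford algebra}, with generators $z_1,\ldots,z_n$ and relations $z_iz_j+z_jz_i=2\delta_{ij}$. It is spanned by the $2^n$ increasing products of distinct generators.

\begin{theorem}[cf.\ {\cite[Theorem 1.2]{PV}}]\label{thm:clifford}
Let $E$ be an extreme point of $\calE_k$ of rank $n$ whose leading $n\times n$ block $A$ is invertible. Suppose that
\[
E=\gram(KX_1,\ldots,KX_n,Y_1K,\ldots,Y_{k-n}K),
\]
where $X_i,Y_j,K$ are $d\times d$ Hermitian matrices, $X_i^2=Y_j^2=I$, and $K$ is positive definite with $\tr(K^2)=1$. Then
\[
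X_iX_j+X_jX_i=2A_{ij}I,\quad\text{for all } i,j\in[n],
\]
and $d\ge2^{\lfloor n/2\rfloor}$. The algebra $\C[X_1,\ldots,X_n]$ is a quotient of $\calC_n$, and it is isomorphic to $\calC_n$ when $n$ is even.
\end{theorem}

In \cite{PV} the isomorphism is asserted for all $n$, but for odd $n$ it can fail. For example, take $n=d=1$, $k=2$ and $X_1=Y_1=K=1$. Then $E$ is the all-ones matrix, which is extreme in $\calE_2$, and the algebra is $\C$, whereas $\calC_1\cong\C\oplus\C$. The dimension bounds of \cite{PV} are unaffected.

That extremality forces anticommutation goes back to Tsirelson \cite{Ts}, and \cite{PV} derives it from the Li--Tam criterion and a lemma on operator valued quadratic maps. We replace both by a familiar principle: an affine map between convex sets that sends a relative interior point to an extreme point is constant. The first paragraph of the proof is essentially as in \cite{PV}, and the last is the textbook argument, included for completeness.

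\begin{proof}
The first $n$ columns of $E$ span its column space over $\R$. By \eqref{eq:linear}, each $Y_jK$ is therefore a real linear combination of $KX_1,\ldots,KX_n$. So $X_{n+j}:=K^{-1}Y_jK$ is a real linear combination of $X_1,\ldots,X_n$, and in particular Hermitian. It also squares to $I$, and $E_{ij}=\la KX_i,KX_j\ra=\tr(K^2X_iX_j)$ for all $i,j\in[k]$.

For a psd matrix $\rho$ of trace one, let $F(\rho)$ be the $k\times k$ matrix with entries $\mathrm{Re}\,\tr(\rho X_iX_j)$. It is the real part of the Gram matrix of the unit vectors $\rho^{1/2}X_i$, so it lies in $\calE_k$. Let $x\in\C^d$ be a unit vector. As $K^2$ is positive definite, $K^2=\varepsilon xx^*+(1-\varepsilon)\rho$ for some $\varepsilon\in(0,1)$ and some psd $\rho$ of trace one. Then
\[
E=F(K^2)=\varepsilon F(xx^*)+(1-\varepsilon)F(\rho),
\]
and extremality gives $F(xx^*)=E$. In other words, $x^*(X_iX_j+X_jX_i)x=2E_{ij}$ for every unit vector $x$, and so $X_iX_j+X_jX_i=2E_{ij}I$.

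The matrices $Z_i=\sum_{j=1}^n(A^{-1/2})_{ij}X_j$, for $i\in[n]$, thus satisfy the relations of $\calC_n$. They generate $\C[X_1,\ldots,X_n]$, which is therefore a quotient of $\calC_n$. Let $\ell=2\lfloor n/2\rfloor$, and for $T\subseteq[\ell]$ let $Z_T$ be the increasing product of the $Z_i$ with $i\in T$. If $T\neq\emptyset$, then $Z_iZ_TZ_i=-Z_T$ for some $i$: take $i\in T$ when $|T|$ is even, and $i\in[\ell]\setminus T$ when $|T|$ is odd. Hence $\tr(Z_T)=0$. Since $Z_TZ_U^*=\pm Z_{T\triangle U}$, the $2^\ell$ unitary matrices $Z_T$ are pairwise orthogonal, and so linearly independent. This gives $d^2\ge2^\ell$. For even $n$ it also shows that the quotient map is injective.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKN}
P.~Abbasi, A.~Klingler, and T.~Netzer.
Approximate completely positive semidefinite factorizations and their ranks.
arXiv:2012.06471.

\bibitem{DHMW}
J.~M. Dunn, T.~J. Hagge, L.~S. Moss, and Z.~Wang.
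Quantum logic as motivated by quantum computing.
{\em J. Symbolic Logic}, 70:353--359, 2005.

\bibitem{DPP}
K.~Dykema, V.~I. Paulsen, and J.~Prakash.
Non-closure of the set of quantum correlations via graphs.
{\em Comm. Math. Phys.}, 365:1125--1142, 2019.

\bibitem{FW}
P.~E. Frenkel and M.~Weiner.
On vector configurations that can be realized in the cone of positive matrices.
{\em Linear Algebra Appl.}, 459:465--474, 2014.

\bibitem{GJL}
M.~Gao, Z.~Ji, and C.~Liu.
Quantum behaviors are not semialgebraic.
arXiv:2609.18865, 2026.

\bibitem{GLL}
S.~Gribling, D.~de~Laat, and M.~Laurent.
Matrices with high completely positive semidefinite rank.
{\em Linear Algebra Appl.}, 513:122--148, 2017.

\bibitem{HZ}
C.~Herrmann and M.~Ziegler.
Computational complexity of quantum satisfiability.
{\em J. ACM}, 63(2), 2016.

\bibitem{KRS}
S.~A. Kruglyak, V.~I. Rabanovich, and Yu.~S. Samoilenko.
On sums of projections.
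{\em Funct. Anal. Appl.}, 36:182--195, 2002.

\bibitem{LP}
M.~Laurent and T.~Piovesan.
Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone.
{\em SIAM J. Optim.}, 25:2461--2493, 2015.

\bibitem{LT}
C.-K. Li and B.-S. Tam.
A note on extreme correlation matrices.
{\em SIAM J. Matrix Anal. Appl.}, 15:903--908, 1994.

\bibitem{MPS}
L.~Man\v{c}inska, J.~Prakash, and C.~Schafhauser.
Constant-sized robust self-tests for states and measurements of unbounded dimension.
{\em Comm. Math. Phys.}, 405:221, 2024.

\bibitem{MR}
M.~Musat and M.~R{\o}rdam.
Non-closure of quantum correlation matrices and factorizable channels that require infinite dimensional ancilla (with an appendix by N.~Ozawa).
arXiv:1806.10242.

\bibitem{PSVW}
A.~Prakash, J.~Sikora, A.~Varvitsiotis, and Z.~Wei.
Completely positive semidefinite rank.
{\em Math. Program.}, 171:397--431, 2018.

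\bibitem{PV}
A.~Prakash and A.~Varvitsiotis.
Correlation matrices, Clifford algebras, and completely positive semidefinite rank.
arXiv:1702.06305.

\bibitem{SV}
J.~Sikora and A.~Varvitsiotis.
Linear conic formulations for two-party correlations and values of nonlocal games.
{\em Math. Program.}, 162:431--463, 2017.

\bibitem{Slof}
W.~Slofstra.
The set of quantum correlations is not closed.
{\em Forum Math. Pi}, 7:e1, 2019.

\bibitem{Ts}
B.~S. Tsirelson.
Quantum analogues of the Bell inequalities. The case of two spatially separated domains.
{\em J. Soviet Math.}, 36:557--570, 1987.

\end{thebibliography}

\end{document}
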